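# Davis–Yin Splitting with Long Steps: Optimal Complexity for Weakly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f+g+h$, where $f$ is weakly convex and possibly non-smooth, and $g,h$ have Lipschitz gradients with constants $L_g,L_h$. Let $\rho>0$ be the sum of the three weak convexity moduli, and let $\Delta<\infty$ be the initial objective gap. Envelope-based analyses of non-convex Davis–Yin splitting limit the step size to order $1/L_g$, and momentum has been proposed to speed the method up. We prove that the unmodified method can use step sizes of order $1/(\sqrt{\rho L_g}+\rho+L_h)$. A moving average of its iterates then reaches $\varepsilon$-stationarity, in the Moreau envelope sense, within $O((\sqrt{\rho L_g}+\rho+L_h)\Delta/\varepsilon^2)$ iterations. Evaluating $\nabla h$ near this average replaces $L_h$ by $\sqrt{\rho L_h}$. For $\rho\le\max\{L_g,L_h\}$, small $\varepsilon$ and large dimension, no deterministic method based on gradients and proximal mappings improves the latter bound by more than a constant factor. In particular, for $\rho\le L_g$, Douglas–Rachford splitting is optimal without momentum, restarts or inner loops. If in addition $g$ is convex, its step size limit is exactly $1/\sqrt{\rho L_g}$: every smaller step works with a suitable relaxation, and every larger admissible step can diverge for all relaxations.

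## 1 Introduction

Models in image restoration and low-rank recovery often combine a mildly non-convex regularizer with a data term of large curvature. We write such a model as

$$
\min_{x\in\mathbb R^n}\ \varphi(x)=f(x)+g(x)+h(x),\tag{1.1}
$$

where $f$ is weakly convex and $g,h$ are $L_g$- and $L_h$-smooth. We denote by $\rho$ the sum of the weak convexity moduli of the three terms, and put $L=\max\{L_g,L_h\}$. The case of interest is $\rho\ll L$.

The Davis–Yin splitting (DYS) method [12] treats the three terms separately. For $h=0$ it is Douglas–Rachford splitting (DRS).

> **Algorithm 1.1** (DYS). Given $x^0$, a step size $\gamma>0$ and a relaxation $\lambda>0$, repeat for $k=0,1,\dots$
>
> 1. $y^k=\operatorname{prox}_{\gamma g}(x^k)$
> 2. $w^k=\operatorname{prox}_{\gamma f}\big(2y^k-x^k-\gamma\nabla h(y^k)\big)$
> 3. $x^{k+1}=x^k+\lambda(w^k-y^k)$

The non-convex theory of DRS [22, 28] and DYS [1, 5, 23] rests on an envelope that decreases when $\gamma$ is of order $1/L$. Themelis and Patrinos [28] showed that this restriction is necessary if $f$ is an arbitrary non-convex function. It is also imposed in the envelope analysis for weakly convex $f$ [2]. Such steps lead to bounds of order $L\Delta/\varepsilon^2$ for finding an $\varepsilon$-stationary point, where $\Delta$ is the initial objective gap.

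To obtain a faster method, Wu, Huang and Zeng [30] added extrapolation to DYS. Roy and Gautam [26] added FISTA momentum, and assumed that $f$ is weakly convex in order to control the momentum terms. The residual rates stated in these papers, $O(1/\sqrt k)$ and $o(1/\sqrt k)$, hold for any square-summable residual sequence. They therefore leave open how much DYS can be accelerated, and whether momentum is needed. We answer both questions for the problem class of [26] with $\rho\le L$, without using the results of that paper. Its weak convexity hypothesis already permits a much longer step, and that step supplies all the acceleration available with respect to $g$.

Long steps are known to work under additional monotonicity. When $g$ is strongly convex and $f$ is convex, DRS has an accelerated linear rate [15]. Bayram and Selesnick [4] obtained the range $\gamma\le1/\sqrt{\rho L_g}$ when $g$ is $\rho$-strongly convex, so that the sum is convex. Semimonotone problems are treated in [13]. These arguments control the distance to a solution, which need not decrease in (1.1).

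The order $\sqrt{\rho L}\,\Delta/\varepsilon^2$ is known for methods that solve a sequence of regularized subproblems by an accelerated inner loop [7, 19, 20], in some cases up to logarithms. Lower bounds of this order are known for gradient oracles [8, 31], and for proximal oracles under a span condition [16]. To our knowledge, neither the long step sizes nor this complexity had been established for DRS or DYS on general weakly convex problems.

### Our contributions

All results assume that $\varphi$ is bounded below and that $y^0\in\operatorname{dom}f$. The parameters are chosen from known bounds on $\rho$, $L_g$ and $L_h$.

- We construct an envelope that decreases along *moving averages* of the DYS iterates for step sizes of order $1/(\sqrt{\rho L_g}+\rho+L_h)$ (Theorem 1).
- Unmodified DYS finds an $\varepsilon$-stationary average, in the sense of Definition 2, in $O((\sqrt{\rho L_g}+\rho+L_h)\Delta/\varepsilon^2)$ iterations. Changing only the argument of $\nabla h$ gives $O((\sqrt{\rho L}+\rho)\Delta/\varepsilon^2)$. A final phase, whose length does not depend on $\varepsilon$, produces a point with a small subgradient (Corollary 1).
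- With these steps, cluster points are stationary. The averages converge linearly in value under the Polyak–Łojasiewicz (PL) inequality, and the iterates converge when $\varphi$ is semialgebraic and level bounded (Theorems 2 and 3).
- For $h=0$, convex $g$, $\gamma\rho<1$ and $\lambda\in(0,2)$, the condition $\gamma^2\rho L_g+(1-\lambda/2)\gamma\rho<1$ is sufficient. If $\gamma^2\rho L_g>1$, DRS can diverge for every $\lambda$ (Theorem 4).
- For $\rho\le L$, small $\varepsilon$ and large dimension, every deterministic method needs $\Omega(\sqrt{\rho L}\,\Delta/\varepsilon^2)$ calls, even with proximal access to all three terms (Theorem 5). Hence momentum can improve the worst case of DYS by at most a constant factor when $L_h\le\sqrt{\rho L_g}$.

Several ingredients are borrowed. Comparing an iterate with a weighted average of its past is the idea behind Zames–Falb multipliers [21]. Our envelope uses a construction in the style of Fitzpatrick [14], and Lemma 5 is an estimate sequence argument [24]. Evaluating a gradient between the current point and an average comes from accelerated convex methods [3, 10]; see [27] for accelerated convex three-operator schemes. The lower bound adapts the chain of [8] and the odd–even splitting of [29].

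Section 2 collects background material, and Section 3 introduces the envelope. Section 4 contains the algorithm and its analysis. Section 5 proves the two optimality results. Section 6 gives consequences for two methods used in imaging.

## 2 Preliminaries

### 2.1 Notations

The norm is Euclidean, $\partial$ is the regular subdifferential, and $\iota_S$ is the indicator function of a set $S$. We write

$$
\operatorname{prox}_{\gamma F}(x)=\arg\min_z\Big\{F(z)+\tfrac1{2\gamma}\|z-x\|^2\Big\},\qquad \varphi^*=\inf\varphi .
$$

The letter $C$ denotes an absolute constant whose value may change from line to line.

### 2.2 Backgrounds

**Definition 1.** A proper closed function $F$ is $\beta$-weakly convex if $F+\frac\beta2\|\cdot\|^2$ is convex.

For such a function, $\operatorname{prox}_{\gamma F}$ is single-valued when $\gamma\beta<1$. For $\theta\in[0,1]$ and $v\in\partial F(w)$, we have

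$$
F((1-\theta)z+\theta w)\le(1-\theta)F(z)+\theta F(w)+\tfrac\beta2\theta(1-\theta)\|w-z\|^2,\tag{2.1}
$$

$$
F(w)\le F(z)+\langle v,w-z\rangle+\tfrac\beta2\|w-z\|^2.\tag{2.2}
$$

**Lemma 1.** Let $F$ be $L_F$-smooth and $\beta$-weakly convex, and let $\ell>0$ satisfy $\ell(L_F+\beta)\le1$. For all $w,y,z$,

$$
F(w)\le F(z)+\langle\nabla F(y),w-z\rangle+\tfrac{L_F}2\|w-y\|^2+\tfrac\beta2\|z-y\|^2,\tag{2.3}
$$

$$
F(y)\ge F(z)+\langle\nabla F(z),y-z\rangle+\tfrac\ell2\|\nabla F(y)-\nabla F(z)+\beta(y-z)\|^2-\tfrac\beta2\|y-z\|^2.\tag{2.4}
$$

*Proof.* For (2.3), add the descent lemma at $y$ to (2.2) at $y$. Inequality (2.4) is the standard lower bound for smooth convex functions [24, Theorem 2.1.5], applied to $F+\frac\beta2\|\cdot\|^2$. ∎

Stationarity for weakly convex functions is usually measured through the Moreau envelope [11]. We use a measure that dominates the norm of its gradient.

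**Definition 2.** For a $\rho$-weakly convex $\varphi$ with $\rho>0$, let

$$
M(z)=\min_u\{\varphi(u)+\rho\|u-z\|^2\},\qquad \mathcal G(z)=\varphi(z)-M(z),\qquad \mathcal S(z)=\sqrt{8\rho\,\mathcal G(z)},
$$

and let $\pi(z)$ be the minimizer defining $M(z)$. We call $z$ *$\varepsilon$-stationary* if $\mathcal S(z)\le\varepsilon$.

The function being minimized is $\rho$-strongly convex, and its subdifferential at $z$ is $\partial\varphi(z)$. Therefore

$$
\tfrac\rho2\|z-\pi(z)\|^2\le\mathcal G(z)\le\tfrac1{2\rho}\operatorname{dist}^2(0,\partial\varphi(z)).
$$

Since $2\rho(z-\pi(z))\in\partial\varphi(\pi(z))$, it follows that

$$
\operatorname{dist}\big(0,\partial\varphi(\pi(z))\big)\le2\rho\|z-\pi(z)\|\le\mathcal S(z)\le2\operatorname{dist}(0,\partial\varphi(z)).\tag{2.5}
$$

**Definition 3.** The function $\varphi$ satisfies the PL inequality with constant $\mu>0$ if $\operatorname{dist}^2(0,\partial\varphi(z))\ge2\mu(\varphi(z)-\varphi^*)$ on $\operatorname{dom}\varphi$.

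**Lemma 2** (Uniform Łojasiewicz inequality; see [6]). Let $\varphi$ be proper, closed and semialgebraic, with constant finite value $\bar\varphi$ on a compact set $\Omega$. There are $\vartheta\in[\frac12,1)$ and $c,\epsilon>0$ such that

$$
(\varphi(z)-\bar\varphi)^\vartheta\le c\operatorname{dist}(0,\partial\varphi(z))
$$

whenever $\operatorname{dist}(z,\Omega)<\epsilon$ and $\bar\varphi<\varphi(z)<\bar\varphi+\epsilon$.

## 3 Extended Davis–Yin Envelope

**Assumption 1.**

1. $f$ is proper, closed and $\beta_f$-weakly convex, with $\beta_f\ge0$.
2. $g$ is $L_g$-smooth and $\rho_g$-weakly convex, with $0\le\rho_g\le L_g$.
3. $h$ is $L_h$-smooth and $\rho_h$-weakly convex, with $0\le\rho_h\le L_h$.
4. $\varphi^*>-\infty$ and $\rho:=\beta_f+\rho_g+\rho_h>0$.

The usual envelope involves pairs $(y,\nabla g(y))$. An average of such pairs need not lie on the graph of $\nabla g$, so we first extend $g$ to arbitrary pairs. Fix $0<\tau\le\ell$ with $\ell(L_g+\rho_g)\le1$, and put

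$$
Q(y,u)=\tfrac\ell2\|u+\rho_gy\|^2-\tfrac{\rho_g}2\|y\|^2,
$$

$$
\Gamma(y,u)=\sup_z\big\{g(z)+\langle\nabla g(z),y-z\rangle+Q(y-z,\,u-\nabla g(z))\big\}.\tag{3.1}
$$

The *extended envelope* is

$$
\mathcal E(w,y,u)=f(w)+h(w)+\Gamma(y,u)-\langle u,y-w\rangle+\tfrac1{2\tau}\|y-w\|^2.\tag{3.2}
$$

### 3.1 Properties

**Proposition 1** (Averaging property). Under Assumption 1, $\Gamma(y,\nabla g(y))=g(y)$ for every $y$. For pairs $p,p'$ at which $\Gamma$ is finite, and $\theta\in[0,1]$,

$$
\Gamma((1-\theta)p+\theta p')\le(1-\theta)\Gamma(p)+\theta\Gamma(p')-\theta(1-\theta)Q(p'-p).
$$

*Proof.* When $u=\nabla g(y)$, the expression in braces in (3.1) is at most $g(y)$ by (2.4), with equality at $z=y$. For each $z$, that expression equals $Q(y,u)$ plus an affine function of $(y,u)$. Hence $\Gamma-Q$ is convex, which is the second claim. ∎

**Proposition 2** (Comparison with the objective). Under Assumption 1, $\mathcal E(w,y,u)\ge\varphi(w)$ for all $w,y,u$, and $\mathcal E(y,y,\nabla g(y))=\varphi(y)$.

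*Proof.* Put $r=y-w$ and $d=u-\nabla g(w)+\rho_gr$. Taking $z=w$ in (3.1) gives

$$
\Gamma(y,u)-\langle u,r\rangle\ge g(w)+\tfrac\ell2\|d\|^2-\langle d,r\rangle+\tfrac{\rho_g}2\|r\|^2\ge g(w)-\tfrac1{2\ell}\|r\|^2 .
$$

The inequality follows because $\tau\le\ell$. The equality follows from Proposition 1. ∎

## 4 Long-Step DYS

> **Algorithm 4.1** (Long-step DYS). Choose $y^0\in\operatorname{dom}f$, $\gamma>0$, $\lambda\in(0,2)$ and $0<\theta\le\alpha\le1$. Set $x^0=y^0+\gamma\nabla g(y^0)$ and $\bar w^0=y^0$. Repeat for $k=0,1,\dots$
>
> 1. $y^k=\operatorname{prox}_{\gamma g}(x^k)$
> 2. $w^k=\operatorname{prox}_{\gamma f}\big(2y^k-x^k-\gamma\nabla h((1-\alpha)\bar w^k+\alpha y^k)\big)$
> 3. $x^{k+1}=x^k+\lambda(w^k-y^k)$
> 4. $\bar w^{k+1}=(1-\theta)\bar w^k+\theta w^k$

If $\alpha=1$ or $h=0$, steps 1–3 are exactly Algorithm 1.1, and the average $\bar w^k$ is only an output.

Put $\eta=1-\lambda/2$ and $\Delta=\varphi(y^0)-\varphi^*$. We work under one of two conditions. Each defines a number $\tau$ and a decrease constant $\kappa\in(0,1)$.

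**Condition A** (three terms). For some $\delta\in(0,\frac12]$,

$$
\gamma^2\rho L_g\le(1-\delta)^2,\qquad \gamma\rho\le\frac{\delta\eta}{64},\qquad \alpha\gamma L_h\le\frac\eta2 .
$$

Set $\tau=\gamma\rho/(1-\delta)$ and $\kappa=\delta\eta/3$.

**Condition B** (two terms, $g$ convex). We have $h=0$, $\rho_g=\rho_h=L_h=0$, and

$$
\gamma\rho<1,\qquad \gamma^2\rho L_g+\eta\gamma\rho<1 .
$$

Let $p=\gamma\rho\max\{\gamma L_g,\lambda/2\}$, so that $p+\eta\gamma\rho<1$. Set

$$
\zeta=\sqrt{\frac{\eta\gamma\rho}{1-p}}<1,\qquad \tau=\frac{2\gamma\rho}{1+p},\qquad \kappa=\frac{1-\zeta}2\min\Big\{\frac{1-p}2,\eta\Big\}.
$$

Under either condition, the averaging weight is

$$
\theta=\lambda\tau\chi,\qquad\text{where}\quad \chi=\frac1{1+\lambda\tau/2}=1-\frac\theta2 .
$$

In both cases $\lambda\tau\le2$; under Condition B this follows from $\lambda\gamma\rho/2\le p<1$. Consequently,

$$
\gamma\rho\le\tau\le2\gamma\rho<2,\qquad \chi\ge\tfrac12,\qquad \tfrac12\lambda\gamma\rho\le\theta\le1 .\tag{4.1}
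$$

### 4.1 Convergence Analysis for Long-Step DYS

Throughout this subsection, Assumption 1 and Condition A or B hold.

Replacing $(f,g,h,\gamma)$ by $(\gamma f,\gamma g,\gamma h,1)$ leaves the iterates and $\tau,\theta,\kappa$ unchanged. It multiplies $\Delta$, $\mathcal G$, $\mathcal S$ and all curvature constants by $\gamma$. **We therefore take $\gamma=1$ up to Lemma 5, and in the proofs of Theorems 2 and 3.**

In (3.1), we choose $\ell=(1+\delta)\tau$ under Condition A and $\ell=\rho/p$ under Condition B. Both choices satisfy $\tau\le\ell$ and $\ell(L_g+\rho_g)\le1$. Indeed, under Condition A we have $\ell L_g\le1-\delta^2$ and $\ell\rho_g\le\frac32\tau^2\le\delta^2$.

Put $u^k=x^k-y^k=\nabla g(y^k)$ and $r^k=y^k-w^k$. Define $\bar y^k$ and $\bar u^k$ by the same recursion as $\bar w^k$, starting from $y^0$ and $u^0$. Let $\bar r^k=\bar y^k-\bar w^k$ and $\bar x^k=\bar y^k+\bar u^k$.

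A hat denotes the deviation from the average, so that $\hat w^k=w^k-\bar w^k$ and $\bar w^{k+1}=\bar w^k+\theta\hat w^k$. We often omit the index $k$ and write $+$ for $k+1$. The main quantities are

$$
V_k=\mathcal E(\bar w^k,\bar y^k,\bar u^k),\qquad P_k=\frac{\|\bar r^k\|^2}{2\tau\chi},\qquad D_k=\tau\big(\|\hat w^k\|^2+\|\hat u^k\|^2\big)+\|\hat r^k\|^2 .
$$

By Proposition 2, $V_0=\varphi(y^0)$ and $V_k\ge\varphi(\bar w^k)$.

**Lemma 3** (Averaged residual). For every $k$,

$$
\bar r=-\tau\chi\,(\hat w+\hat u+\hat r),\tag{4.2}
$$

$$
P^+-P=-\theta\langle\hat r,\hat w+\hat u\rangle-\theta\eta\|\hat r\|^2.\tag{4.3}
$$

Moreover, $P\le3D$ and $\|r\|^2\le26D$.

*Proof.* Step 3 gives $\hat x^+=(1-\theta)\hat x-\lambda r$. Since $\theta=\lambda\tau\chi$, the sequences $-\tau\chi\hat x^k$ and $\bar r^k$ satisfy the same recursion. Both start at zero, and $\hat x=\hat w+\hat r+\hat u$. This proves (4.2).

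Expanding $\|\bar r+\theta\hat r\|^2$ and using (4.2) gives (4.3). Finally, (4.2) and $\tau\le2$ give $P\le3D$. Hence $\|\bar r\|^2\le12D$ and $\|r\|^2\le2\|\hat r\|^2+2\|\bar r\|^2\le26D$. ∎

To treat all values of $\alpha$ together, define

$$
h_k(z)=h(\bar w^k)+\frac{h(\bar w^k+\alpha(z-\bar w^k))-h(\bar w^k)}\alpha .
$$

This function is $\alpha L_h$-smooth and $\alpha\rho_h$-weakly convex, and $h_k(\bar w^k)=h(\bar w^k)$. Step 2 of the algorithm says that

$$
r-u-\nabla h_k(y)\in\partial f(w).\tag{4.4}
$$

We also set

$$
\Lambda=f(w)+h_k(w)+g(y)-\langle u,r\rangle,\qquad \bar\Lambda=f(\bar w)+h(\bar w)+\Gamma(\bar y,\bar u)-\langle\bar u,\bar r\rangle,
$$

$$
N=\tfrac{\beta_f+\rho_h}2\|\hat w\|^2-Q(\hat y,\hat u),\qquad H=\tfrac{\alpha L_h+\rho_h}2\|r\|^2+\rho_h\langle r,\hat w\rangle .
$$

With this notation, $V=\bar\Lambda+\chi P$.

**Lemma 4.** For every $k$, $\bar\Lambda$ is finite and

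$$
\bar\Lambda^+\le(1-\theta)\bar\Lambda+\theta\Lambda+\theta(1-\theta)\big(N+\langle\hat u,\hat r\rangle\big),\tag{4.5}
$$

$$
\Lambda\le\bar\Lambda+\langle r,\hat w\rangle-\langle\hat u,\bar r\rangle+N+H.\tag{4.6}
$$

*Proof.* Apply (2.1) to $h$ at the points $\bar w$ and $\bar w+\alpha\hat w$, with weight $\theta/\alpha$. This gives

$$
h(\bar w^+)\le(1-\theta)h(\bar w)+\theta h_k(w)+\tfrac{\rho_h}2\theta(\alpha-\theta)\|\hat w\|^2 .
$$

Use $\alpha\le1$. Then add (2.1) for $f$, Proposition 1 for $\Gamma$, and the identity

$$
-\langle\bar u^+,\bar r^+\rangle=-(1-\theta)\langle\bar u,\bar r\rangle-\theta\langle u,r\rangle+\theta(1-\theta)\langle\hat u,\hat r\rangle .
$$

The result is (4.5). Finiteness follows by induction from $\bar\Lambda_0=\varphi(y^0)$.

Next, (2.2) with (4.4), inequality (2.3), and the choice $z=y$ in (3.1) give, respectively,

$$
\begin{aligned}
f(w)-f(\bar w)&\le\langle r-u-\nabla h_k(y),\hat w\rangle+\tfrac{\beta_f}2\|\hat w\|^2,\\
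h_k(w)-h(\bar w)&\le\langle\nabla h_k(y),\hat w\rangle+\tfrac{\alpha L_h}2\|r\|^2+\tfrac{\rho_h}2\|\hat w+r\|^2,\\
g(y)-\Gamma(\bar y,\bar u)&\le\langle u,\hat w+\hat r\rangle-Q(\hat y,\hat u).
\end{aligned}
$$

Adding these to $-\langle u,r\rangle+\langle\bar u,\bar r\rangle=-\langle u,\hat r\rangle-\langle\hat u,\bar r\rangle$ proves (4.6). ∎

**Theorem 1** (Sufficient decrease). Under Assumption 1 and Condition A or B,

$$
V_{k+1}\le V_k-\kappa\theta D_k\qquad\text{for all }k.
$$

*Proof.* Substituting (4.6) into (4.5) and writing $r=\bar r+\hat r$ gives

$$
\bar\Lambda^+-\bar\Lambda\le\theta\Big[\langle\bar r,\hat w-\hat u\rangle+\langle\hat r,\hat w+(1-\theta)\hat u\rangle+2\chi N+H\Big].
$$

Insert (4.2) in the first inner product. In the second, use

$$
\hat w+(1-\theta)\hat u=\chi(\hat w+\hat u)+\tfrac\theta2(\hat w-\hat u).
$$

Now add $\chi$ times (4.3). The terms in $\langle\hat r,\hat w+\hat u\rangle$ cancel, and $\frac\theta2-\tau\chi=-\tau\chi\eta$. We obtain $V^+-V\le\theta\chi R$, where

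$$
R=-\tau\|\hat w\|^2+\tau\|\hat u\|^2-\eta\|\hat r\|^2-\tau\eta\langle\hat r,\hat w-\hat u\rangle+2N+H/\chi .\tag{4.7}
$$

Write $a=\|\hat w\|$, $b=\|\hat u\|$ and $c=\|\hat r\|$. Since $\|\hat y\|\le a+c$,

$$
2N\le\rho a^2-\ell b^2+X,\qquad X=\rho_g\big(2ac+c^2+2\ell b(a+c)\big).
$$

Therefore

$$
R\le-(\tau-\rho)a^2-(\ell-\tau)b^2-\eta c^2+\tau\eta c(a+b)+X+H/\chi .\tag{4.8}
$$

The first two coefficients are negative when $\rho<\tau<\ell$. This requirement is the origin of the bound $\gamma^2\rho L_g<1$. It remains to absorb the last three terms.

*Case 1: Condition A.* Here $\tau-\rho=\ell-\tau=\delta\tau$ and $\tau\le\delta\eta/32\le\eta/64$. Put $s^2=a^2+b^2$. By (4.2), $\|r\|\le1.02c+1.5\tau s$. We also have $1/\chi\le1.02$, $\ell\le1.5\tau$ and $(\alpha L_h+\rho_h)/2\le0.258\eta$. Hence

$$
\begin{aligned}
\tau\eta c(a+b)&\le1.5\tau sc,\\
X&\le0.02\eta c^2+\rho_g(2.1sc+3\tau s^2),\\
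H/\chi&\le0.28\eta c^2+0.9\tau sc+\tau^2s^2+\rho_h(2.1sc+3\tau s^2).
\end{aligned}
$$

Since $\rho_g+\rho_h\le\tau$, the sum is at most $0.3\eta c^2+4.5\tau sc+4\tau^2s^2$. Young's inequality gives $4.5\tau sc\le0.45\eta c^2+11.25\tau^2s^2/\eta$. The sum is thus at most

$$
\tfrac34\eta c^2+16\tau^2s^2/\eta\le\tfrac34\eta c^2+\tfrac12\delta\tau s^2 .
$$

It follows that $R\le-\frac12\delta\tau s^2-\frac14\eta c^2\le-\frac12\delta\eta D$, and so $\chi R\le-\kappa D$.

*Case 2: Condition B.* Here $X=H=0$, $\tau-\rho=\frac\tau2(1-p)$ and $\ell-\tau=\frac\tau{2p}(1-p)$. Put

$$
Y=\tfrac\tau2(1-p)\big(a^2+b^2/p\big),\qquad Z=\eta c^2 .
$$

The Cauchy–Schwarz inequality gives $(a+b)^2\le(1+p)(a^2+b^2/p)$. Since $\tau(1+p)=2\rho$, we get

$$
\tau\eta c(a+b)\le2\zeta\sqrt{YZ}\le\zeta(Y+Z).
$$

Thus $R\le-(1-\zeta)(Y+Z)$. With $p<1$ and $\chi\ge\frac12$, this yields $\chi R\le-\kappa D$. ∎

Bounding a subgradient at $w^k$ directly by the residual would lose a factor $\gamma L_g$, which is now large. The next lemma avoids this loss by averaging lower models of $\varphi$.

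**Lemma 5** (Stationarity of the average). There is an absolute constant $C_1\ge1$ with the following property. Define

$$
E_0=\Delta,\qquad E_{k+1}=(1-\theta)E_k+C_1\theta D_k,\qquad A_k=E_k+C_1D_k .
$$

Then $\mathcal G(\bar w^k)\le V_k-M(\bar w^k)\le A_k$ for every $k$.

*Proof.* By (2.1), $h(z)\ge h_k(z)-\frac{(1-\alpha)\rho_h}2\|z-\bar w\|^2$. Combine this with (2.3) for $h_k$, and with (2.2) for $f$ at $w$ and for $g$ at $y$. Using (4.4), we find that, for all $z$,

$$
\begin{aligned}
\varphi(z)\ge{}&\Lambda+\langle r,z-w\rangle-\tfrac{\alpha L_h}2\|r\|^2-\tfrac{\beta_f}2\|z-w\|^2\\
&-\tfrac{\rho_g+\alpha\rho_h}2\|z-y\|^2-\tfrac{(1-\alpha)\rho_h}2\|z-\bar w\|^2 .
\end{aligned}
$$

Apply $\|z-w-d\|^2\le\frac32\|z-w\|^2+3\|d\|^2$ with $d=r$ and with $d=-\hat w$. This gives

$$
\varphi(z)\ge\Lambda-\xi+\langle r,z-w\rangle-\tfrac{3\rho}4\|z-w\|^2,\tag{4.9}
$$

where $\xi=\frac{\alpha L_h}2\|r\|^2+\frac{3\rho}2(\|r\|^2+\|\hat w\|^2)$. By Lemma 3, (4.1) and $\alpha L_h\le1$, we have $\xi\le CD$.

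We claim that, for all $k$ and $z$,

$$
\varphi(z)\ge\bar\Lambda-e+\langle\bar r,z-\bar w\rangle-\tfrac{3\rho}4\|z-\bar w\|^2,\tag{4.10}
$$

where $e_0=\Delta$ and

$$
e^+=(1-\theta)e+\theta\xi+\theta(1-\theta)\Big(N+\tfrac{3\rho}4\|\hat w\|^2+\langle\hat r,\hat w+\hat u\rangle\Big).
$$

For $k=0$, the right side of (4.10) is at most $\varphi^*$. For the induction step, combine (4.10) and (4.9) with weights $1-\theta$ and $\theta$. The terms containing $z$ add up to

$$
\langle\bar r^+,z-\bar w^+\rangle-\tfrac{3\rho}4\|z-\bar w^+\|^2-\theta(1-\theta)\Big(\langle\hat r,\hat w\rangle+\tfrac{3\rho}4\|\hat w\|^2\Big).
$$

Inequality (4.5) then gives (4.10) at $k+1$.

By (4.3), $\theta\langle\hat r,\hat w+\hat u\rangle\le P-P^+$. Also $N\le\frac\rho2(\|\hat w\|+\|\hat r\|)^2\le2D$, $\rho\|\hat w\|^2\le D$ and $P\le3D$. Hence, for an absolute constant $C_1\ge15$,

$$
e^++(1-\theta)P^+\le(1-\theta)\big(e+(1-\theta)P\big)+C_1\theta D .
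$$

Since $P_0=0$ and $P_k\ge0$, it follows that $e_k\le E_k$.

Add $\rho\|z-\bar w\|^2$ to (4.10) and minimize over $z$. This gives $M(\bar w)\ge\bar\Lambda-E-\|\bar r\|^2/\rho$. Using $\tau\le2\rho$, we conclude that

$$
V-M(\bar w)\le E+5P\le E+C_1D .
$$

The remaining inequality follows from $V\ge\varphi(\bar w)$. ∎

The following results are stated for general $\gamma$.

**Theorem 2** (Rates and subsequential convergence). Under Assumption 1 and Condition A or B, Algorithm 4.1 has the following properties, with an absolute constant $C$.

1. The averages satisfy
$$
\sum_{k\ge0}\mathcal S(\bar w^k)^2\le\frac{C\Delta}{\kappa\lambda\gamma}.
$$
2. For each $K\ge1$, an index $k<2K$ with $\mathcal S(\bar w^k)^2\le C\Delta/(\kappa\lambda\gamma K)$ can be computed from the first $2K$ iterations, without function values.
3. The residuals $r^k$ are square-summable. The sequences $\{y^k\}$, $\{w^k\}$ and $\{\bar w^k\}$ have the same cluster points, and these are stationary for $\varphi$.
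4. If $\varphi$ satisfies the PL inequality with constant $\mu$, then
$$
\varphi(\bar w^k)-\varphi^*\le2\Delta\exp\Big(-\frac{\kappa\lambda\gamma}{C}\,\frac{\rho\mu}{\rho+\mu}\,k\Big).
$$

*Proof.* Take $\gamma=1$, and put

$$
W_k=V_k+\frac\kappa{2C_1}E_k,\qquad \omega=\frac{\kappa\theta}{2C_1}\ge\frac{\kappa\lambda\rho}{4C_1},\qquad \pi^k=\pi(\bar w^k).
$$

Theorem 1 and the recursion for $E_k$ give

$$
W_{k+1}\le W_k-\omega A_k,\qquad W_0-\varphi^*\le2\Delta .\tag{4.11}
$$

By Lemma 5 and (2.5),

$$
\rho\|\bar w^k-\pi^k\|^2\le2A_k,\qquad \operatorname{dist}^2(0,\partial\varphi(\pi^k))\le8\rho A_k .\tag{4.12}
$$

Since $W_k\le M(\bar w^k)+2A_k$, we also have

$$
\varphi(\pi^k)\le\varphi(\bar w^k)\le W_k\le\varphi(\pi^k)+4A_k .\tag{4.13}
$$

(1) By (4.11) and (4.13), $\sum_kA_k\le2\Delta/\omega$. Now use $\mathcal S(\bar w^k)^2\le8\rho A_k$.

(2) We have $A_k=(1-\theta)^k\Delta+C_1B_k$, where

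$$
B_k=D_k+\theta\sum_{j<k}(1-\theta)^{k-1-j}D_j
$$

depends only on the iterates and the parameters. Choose $k\in\{K,\dots,2K-1\}$ that minimizes $B_k$. Then

$$
C_1B_k\le\frac1K\sum_{j=K}^{2K-1}A_j,\qquad (1-\theta)^k\Delta\le\frac1K\sum_{j<K}A_j .
$$

Hence $A_k\le2\Delta/(\omega K)$.

(3) The sequence $D_k$ is summable, so $\sum_k\|r^k\|^2<\infty$ and $\hat w^k\to0$. Together with (4.12), this shows that $y^k,w^k,\bar w^k,\pi^k$ have the same cluster points.

Suppose that $\pi^k\to z^*$ along a subsequence. By (4.12), there are $v^k\in\partial\varphi(\pi^k)$ with $v^k\to0$. Inequality (2.2) gives, along this subsequence,

$$
\limsup\varphi(\pi^k)\le\varphi(z)+\tfrac\rho2\|z-z^*\|^2\qquad\text{for all }z.
$$

By lower semicontinuity, $\varphi(\pi^k)\to\varphi(z^*)$ along the subsequence, and $0\in\partial\varphi(z^*)$.

(4) The PL inequality at $\pi^k$, with (4.12) and (4.13), gives $W_k-\varphi^*\le4(1+\rho/\mu)A_k$. Substitute this into (4.11). ∎

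**Theorem 3** (Global convergence). Suppose that Assumption 1 and Condition A or B hold, and that $\varphi$ is semialgebraic and level bounded. Then $\{x^k\}$ has finite length, and $y^k,w^k,\bar w^k$ converge to the same stationary point of $\varphi$.

*Proof.* By (4.11) and (4.13), $W_k$ decreases to a limit $\bar W$, the sequence $\pi^k$ is bounded, and $\varphi(\pi^k)\to\bar W$. By the proof of Theorem 2(3), $\varphi$ equals $\bar W$ on the compact set of cluster points of $\pi^k$.

Lemma 2, (4.12), (4.13) and $\vartheta\ge\frac12$ give a constant $c'$ such that $(W_k-\bar W)^\vartheta\le c'\sqrt{A_k}$ for large $k$. If $W_k>\bar W$, concavity and (4.11) yield

$$
(W_k-\bar W)^{1-\vartheta}-(W_{k+1}-\bar W)^{1-\vartheta}\ge\frac{(1-\vartheta)\omega}{c'}\sqrt{A_k}.
$$

If $W_k=\bar W$, then $A_k=0$, and the same inequality holds. Thus $\sum_k\sqrt{A_k}<\infty$.

Since $\|x^{k+1}-x^k\|=\lambda\|r^k\|\le\lambda\sqrt{26A_k}$, the sequence $x^k$ has finite length. Continuity of $\operatorname{prox}_{\gamma g}$ and Theorem 2(3) finish the proof. ∎

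### 4.2 Complexity

**Corollary 1.** Let Assumption 1 hold and let $\lambda=1$. Run Algorithm 4.1 with one of the following choices.

| Method | Condition | $1/\gamma$ |
|---|---|---|
| Unmodified DYS ($\alpha=1$) | A, with $\delta=\frac12$ | $\max\{2\sqrt{\rho L_g},\ 256\rho,\ 4L_h\}$ |
| Shifted gradient ($\alpha=\theta$) | A, with $\delta=\frac12$ | $\max\{3\sqrt{\rho L},\ 256\rho\}$ |
| DRS, with $g$ convex and $\rho=\beta_f\le L_g$ | B | $2\sqrt{\rho L_g}$ |

1. An $\varepsilon$-stationary point $\bar w$ is found in $O\big(1+\Delta/(\gamma\varepsilon^2)\big)$ iterations.
2. A further $O\big((\gamma\rho)^{-1}\log(2+L/\rho)\big)$ iterations on one regularized problem, followed by one forward–backward step, give a point $z$ with $\operatorname{dist}(0,\partial\varphi(z))\le4\varepsilon$.

*Proof.* In the first two rows, Condition A holds with $\kappa=1/12$. For the second row, note that $\theta\le2\gamma\rho$, so $\theta\gamma L_h\le2/9$. In the third row, $p=\frac14$ and $\zeta^2\le\frac13$, so $\kappa\ge1/13$. Part 1 is now Theorem 2(2).

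For part 2, put $G=\mathcal G(\bar w)$ and $\bar L=L_g+L_h+\rho$. Let

$$
\tilde f=f+\rho\|\cdot-\bar w\|^2,\qquad \tilde\varphi=\tilde f+g+h .
$$

Each proximal step on $\tilde f$ costs one proximal step on $f$. Assumption 1 holds for $\tilde\varphi$ with the same constants. Moreover, $\tilde\varphi$ is $\rho$-strongly convex, so it satisfies the PL inequality with $\mu=\rho$.

Start Algorithm 4.1 at $\bar w$, where the gap of $\tilde\varphi$ is $G$. By Theorem 2(4), the stated number of iterations gives a point $z'$ with gap at most $\rho G/\bar L$.

Let $z$ be the forward–backward step for $\tilde f+(g+h)$ from $z'$, with step size $1/(2\bar L)$. The descent lemma gives $\tilde\varphi(z)\le\tilde\varphi(z')-\frac{\bar L}2\|z-z'\|^2$. Hence

$$
\operatorname{dist}(0,\partial\tilde\varphi(z))\le3\b L\|z-z'\|\le3\sqrt{2\rho G}.
$$

Both $z$ and $\bar w$ lie within $\sqrt{2G/\rho}$ of the minimizer of $\tilde\varphi$, so $2\rho\|z-\bar w\|\le4\sqrt{2\rho G}$. Altogether,

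$$
\operatorname{dist}(0,\partial\varphi(z))\le7\sqrt{2\rho G}=\tfrac72\,\mathcal S(\bar w).\qquad ∎
$$

## 5 Optimality of Long-Step DYS

### 5.1 Sharpness of the Step Size

**Theorem 4** (Divergence beyond the threshold). Suppose that $0<\gamma\rho<1<\gamma^2\rho L_g$. There are a $\rho$-weakly convex $f$ and a convex $L_g$-smooth $g$ on $\mathbb R^2$, with $f+g$ strongly convex, for which DRS satisfies $\|y^k-w^k\|\to\infty$ for every $\lambda>0$ and every $x^0\ne0$.

*Proof.* Take $\gamma=1$, so that $L_g>1>\rho$. For a unit vector $e$ with $e_1^2=s$, let

$$
f(z)=-\tfrac\rho2z_1^2+\iota_{\{0\}}(z_2),\qquad g(z)=\tfrac{L_g}2\langle e,z\rangle^2 .
$$

Then $y^k-w^k=\frac12(I-T)x^k$, where

$$
T=\begin{pmatrix}\frac{1+\rho}{1-\rho}&0\\0&-1\end{pmatrix}\Big(I-\frac{2L_g}{1+L_g}ee^\top\Big).
$$

Direct calculation gives

$$
\det T=\frac{(1+\rho)(L_g-1)}{(1-\rho)(L_g+1)}>1,\qquad \det(I-T)=\frac{4(L_gs-\rho)}{(1-\rho)(1+L_g)} .
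$$

At $s=\rho/L_g$, the eigenvalues of $T$ are therefore $1$ and $\det T$.

Increase $s$ slightly. The eigenvalues remain real and distinct, and one of them still exceeds $1$. Since $\det(I-T)>0$, so does the other. Both eigenvalues of the iteration matrix $I+\frac\lambda2(T-I)$ then exceed $1$. As $I-T$ is invertible, the residual diverges. Finally, $L_gs>\rho$ makes $f+g$ strongly convex. ∎

**Remark 1.** Let $h=0$, let $g$ be convex, and let $\rho\le L_g$. Every $\gamma<1/\sqrt{\rho L_g}$ satisfies Condition B when $\lambda$ is close enough to $2$. Hence $1/\sqrt{\rho L_g}$ is the exact supremum of the admissible step sizes for which some relaxation works on the whole class. For each fixed $\lambda\in(0,2)$, Condition B reaches this value asymptotically as $\rho/L_g\to0$.

### 5.2 Lower Complexity Bound

Let $\phi:\mathbb R\to\mathbb R$ be defined by $\phi(0)=0$ and

$$
\phi'(t)=\begin{cases}-|t|,&t\le\frac12,\\ t-1,&t\ge\frac12.\end{cases}
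$$

This function is $1$-smooth and non-positive on $[0,1]$, and $\min\phi=\phi(1)=-\frac14$. For positive integers $m$ and $J$, define

$$
\Phi(z)=\frac{m^2}2\sum_{j=1}^J(z_j-z_{j-1})^2+\sum_{j=1}^J\phi(z_j),\qquad z\in\mathbb R^J,\quad z_0:=1 .\tag{5.1}
$$

**Lemma 6.** If $\|\nabla\Phi(z)\|\le\sqrt m/120$, then $z_j\ge\frac12$ for all $j$.

*Proof.* Put $G=\nabla\Phi(z)$, $s_j=z_j-z_{j-1}$ and $s_{J+1}=0$. Then

$$
G_j=m^2(s_j-s_{j+1})+\phi'(z_j).
$$

Let $\psi_j$ denote either $\min\{z_j,0\}$ or $\max\{z_j-1,0\}$. In both cases,

$$
\psi_0=0,\qquad \phi'(z_j)\psi_j=\psi_j^2,\qquad s_j(\psi_j-\psi_{j-1})\ge(\psi_j-\psi_{j-1})^2 .
$$

Summation by parts gives

$$
m^2\sum_j(\psi_j-\psi_{j-1})^2+\|\psi\|^2\le\langle G,\psi\rangle .
$$

Thus $\|\psi\|\le\|G\|$, and the left side is at most $\|G\|^2$.

For the first choice of $\psi$, we obtain

$$
\psi_j^2\le2\|\psi\|\Big(\sum_i(\psi_i-\psi_{i-1})^2\Big)^{1/2}\le\frac{\|G\|^2}m .
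$$

Consequently,

$$
z_j\ge-\tfrac1{120}\qquad\text{for all }j.\tag{5.2}
$$

For the second choice, $\phi'(z_j)\le\psi_j$, so $m^2(s_{j+1}-s_j)\le\psi_j-G_j$. By the Cauchy–Schwarz inequality,

$$
s_i\le s_j+\frac{2\|G\|\sqrt{9m}}{m^2}\le s_j+\frac1{20m}\qquad\text{for }j\le i\le\min\{j+9m,J+1\}.\tag{5.3}
$$

Suppose that $j$ is the first index with $z_j<\frac12$, and put $e_i=z_i-1$. For $1\le i<j$, we have $\phi'(z_i)=e_i$. Summing $G_ie_i$ over these indices gives

$$
m^2s_je_j=m^2\sum_{i\le j}s_i^2+\sum_{i<j}(e_i^2-G_ie_i)\ge m^2\sum_{i\le j}s_i^2+\frac12\sum_{i<j}e_i^2-\frac12\|G\|^2 .
$$

On the other hand,

$$
e_j^2=\sum_{i\le j}(2e_{i-1}s_i+s_i^2)\le\frac1m\sum_{i<j}e_i^2+2m\sum_{i\le j}s_i^2 .
$$

Since $e_j<-\frac12$, these inequalities give $m^2s_je_j\ge\frac m2e_j^2-\frac12\|G\|^2\ge\frac m4e_j^2$. Hence $s_j\le-1/(8m)$.

By (5.3), $s_i\le-3/(40m)$ throughout the range stated there. As $s_{J+1}=0$, this forces $j+9m\le J$. But then $z_{j+9m}<\frac12-\frac{27}{40}$, which contradicts (5.2). ∎

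In the next theorem, an *oracle call* consists of a point and a step size for each of $f,g,h$. The product of each step size with the corresponding modulus $\beta_f,\rho_g,\rho_h$ must be less than $1$. The oracle returns the value, a subgradient and the proximal point of each function. An algorithm may choose its calls and its output in any deterministic way.

**Theorem 5** (Lower bound). Fix constants as in Assumption 1 with $\rho\le L$, and let $0<\varepsilon^2\le10^{-5}\rho\Delta$. In every sufficiently large dimension, the following holds. For each deterministic algorithm that makes at most

$$
10^{-6}\,\sqrt{\rho L}\,\Delta/\varepsilon^2
$$

oracle calls, there is a problem with these constants and $\varphi(0)-\varphi^*\le\Delta$ on which its output $x$ satisfies $\mathcal S(x)>\varepsilon$. In particular, $\operatorname{dist}(0,\partial\varphi(x))>\varepsilon/2$.

*Proof.* Put

$$
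m=\big\lfloor\sqrt{L/\rho}\big\rfloor,\qquad J=\Big\lfloor\frac{m\rho\Delta}{21600\,\varepsilon^2}\Big\rfloor\ge4m,\qquad \sigma=\frac{360\,\varepsilon}{\rho\sqrt m}.
$$

The allowed number of calls is at most $J/2\le J-2m$. Let $n\ge2J$, and let $U\in\mathbb R^{n\times J}$ have orthonormal columns, to be chosen below. Define

$$
z^0_j=\max\{1-j/m,0\},\qquad z(x)=z^0+U^\top x/\sigma,\qquad \varphi(x)=\tfrac\rho3\sigma^2\,\Phi(z(x)).
$$

Since $\Phi(z^0)\le m/2$ and $\min\Phi=-J/4$, we have $\varphi(0)-\varphi^*\le\rho\sigma^2J/6\le\Delta$.

*The splitting.* Assign the squares in (5.1) with odd $j$ to $f$. Assign those with even $j$ to one of $g,h$ whose smoothness constant is $L$. Assign $\sum_j\phi(z_j)$ to a term whose weak convexity modulus is at least $\rho/3$.

After scaling, the even squares form a convex function that is $\frac23m^2\rho$-smooth. The sum of the $\phi(z_j)$ is $\frac\rho3$-smooth. Since $(2m^2+1)\rho/3\le L$, $\rho_g\le L_g$ and $\rho_h\le L_h$, Assumption 1 holds.

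*The information in one call.* As a function of $z$, each of the three terms separates over blocks of at most two consecutive coordinates. Every block function that does not involve $z_1$ has zero gradient at the origin. Its proximal subproblems are strongly convex, so its proximal mappings also fix the origin.

Consequently, if $z$ is supported in the first $i\ge1$ coordinates, then all gradients and proximal points at $z$ are supported in the first $i+1$. If $z^+$ is such a proximal point at $z(x)$, the corresponding proximal point in the variable $x$ is $x+\sigma U(z^+-z(x))$. The answer to the call thus depends only on the first $i+1$ columns of $U$.

*The choice of $U$.* Fix the first $m$ columns. When the $t$-th point is queried, choose column $m+t$ orthogonal to all earlier columns and to the first $t$ queried points. All later columns will also be orthogonal to these points. The $t$-th query therefore has $z$ supported in the first $m+t-1$ coordinates, and it can be answered from the columns already chosen.

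When the algorithm outputs $x$, choose the remaining columns orthogonal to the earlier columns, to all queries, and to $x$. This is possible because $n\ge2J$. The last $m$ coordinates of $z(x)$ then vanish.

*The output.* Suppose that $\mathcal S(x)\le\varepsilon$, and let $z'=z(\pi(x))$. By (2.5),

$$
\|\nabla\Phi(z')\|\le\frac{3\varepsilon}{\rho\sigma}=\frac{\sqrt m}{120},\qquad \|z'-z(x)\|\le\frac\varepsilon{2\rho\sigma}=\frac{\sqrt m}{720}.
$$

By Lemma 6, the last $m$ coordinates of $z'$ are at least $\frac12$. This gives $\|z'-z(x)\|\ge\sqrt m/2$, a contradiction. The final assertion follows from (2.5). ∎

In the range of Theorem 5, the second row of Corollary 1 is therefore optimal up to an absolute constant. Unmodified DYS is optimal whenever, in addition, $L_h\le\sqrt{\rho L_g}$. This includes DRS.

## 6 Applications to Splitting Methods for Image Restoration

**Plug-and-play denoisers.** Let $\mathcal D_\sigma=I-\nabla g_\sigma$ be a gradient-step denoiser, where $g_\sigma$ is $C^2$ and $\nabla g_\sigma$ has Lipschitz constant $L_\sigma\in(0,1)$. Then $\mathcal D_\sigma$ is the proximal mapping of an $\frac{L_\sigma}{1+L_\sigma}$-weakly convex function $\phi_\sigma$ [17, 18].

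Take $f=\phi_\sigma/\gamma$, $h=0$ and a convex $L_g$-smooth data term $g$, with $f+g$ bounded below. Condition B becomes

$$
\gamma L_g<\frac1{L_\sigma}+\frac\lambda2 ,
$$

in place of the envelope condition $\gamma L_g<1$. Here $\gamma$ is part of the model, so Theorem 2 enlarges the range of admissible regularization weights. For $L_\sigma<\frac12$, arbitrary weights can already be handled by using the smoothness of $\phi_\sigma$ [18].

**Data terms with a linear operator.** Let $h=0$ and $g=F\circ A$, where $F$ is convex and $L_F$-smooth, and $\|A\|\le\nu$. Following [25], put $B=(\nu^2I-AA^\top)^{1/2}$ and apply DRS with $\lambda=1$ to the two functions

$$
f(x)+\iota_{\{0\}}(x'),\qquad F(Ax+Bx').
$$

The first is $\beta_f$-weakly convex, and the second is convex and $\nu^2L_F$-smooth. With $q^k=\nabla F([A\ B]y^k)$ and $\varsigma=1/(\gamma\nu^2)$, the iteration becomes

$$
q^{k+1}=\operatorname{prox}_{\varsigma F^*}(q^k+\varsigma Aw^k),\qquad w^{k+1}=\operatorname{prox}_{\gamma f}\big(w^k-\gamma A^\top(2q^{k+1}-q^k)\big).
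$$

This is the Chambolle–Pock method [9]. Let $0<\beta_f\le\nu^2L_F$ and $\gamma=1/(2\nu\sqrt{\beta_fL_F})$, and initialize as in Algorithm 4.1. By Corollary 1, the method finds an $\varepsilon$-stationary average in $O\big(1+\nu\sqrt{\beta_fL_F}\,\Delta/\varepsilon^2\big)$ iterations, without solving linear systems involving $A$.

## 7 Conclusion

For weakly convex problems with $\rho\le L$, the deterministic complexity of three-operator splitting is $\Theta(\sqrt{\rho L}\,\Delta/\varepsilon^2)$ at small $\varepsilon$ and in large dimension. A long step attains the optimal dependence on the proximal term $g$. The explicit term $h$ needs only a shift in the point where its gradient is evaluated. We have not treated unknown curvature constants, lower bounds for randomized methods, or the exact step size limit for each fixed $\lambda<2$.
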